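\documentclass[aip,amsmath,amssymb,preprint]{revtex4-2}
\usepackage{bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\g}{\mathfrak g}
\newcommand{\V}{\mathcal V}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dv}{div}
\begin{document}

\title{Switching the sign of coupling strength to program the phase dynamics of oscillator networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Delayed feedback with an unstable degree of freedom can reverse the sign with which an oscillator responds to weak coupling. We determine what this achieves in a network when every unit has such a controller and the controllers are turned on and off by a fixed schedule. Take the phase model of any strongly connected network of at least three oscillators, with analytic coupling functions of minimal period $2\pi$, and tune the delay to the period of a phase-locked state. For almost every set of natural frequencies we prove two statements. First, the flow of a smooth vector field on the torus of phase differences can be approximated by schedules if and only if the field vanishes at the locked states of that period. Second, each of these states, however unstable, becomes exponentially stable and attracts almost all initial phases under a suitable periodic schedule. We then carry the second statement to the delay equations. If each controlled unit is linearly stable in isolation and the coupling is weak enough, the chosen periodic solution attracts all initial phases outside a set of arbitrarily small measure, and the control force tends exactly to zero. The schedules depend on the phase model, and their length is not estimated.
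\end{abstract}

\maketitle

\begin{quotation}
A network of oscillators may have many phase-locked patterns, most of them unstable and never observed. Suppose that each oscillator has a switch that turns attraction to its neighbors into repulsion. The switches follow a timetable and know nothing about the state of the network. We show that, for a typical weakly coupled network, a periodic timetable can make any one of the hidden patterns the outcome of nearly every experiment. Timetables can also make the network imitate other phase dynamics, as long as the patterns to which the controllers are tuned stay in place.
\end{quotation}

\section{Introduction}

Delayed feedback control~\cite{pyr92} applied to a weakly coupled oscillator multiplies the coupling in its phase equation by a constant~\cite{np12,nov15}. For the conventional controller this constant is positive, because of the odd-number limitation~\cite{hoo12}. Novi\v{c}enko and Ratas~\cite{nr} made it negative by adding an unstable variable, in the manner of Ref.~\cite{pyr01}. With two oscillators, their controller stabilizes the unstable phase difference by a force that vanishes to first order in the coupling. For a larger network, they showed numerically that it can destroy frequency locking. This leaves open which collective behaviors a change of sign can produce.

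Several other methods select phase patterns. One can pull units toward reference phases~\cite{ska15}, synthesize a coupling function~\cite{kiss07}, or retune or switch the links~\cite{men21,zha25,guo26}. These methods add signals or modify the network. Vibrating the link weights stabilizes cluster states locally, under sufficient conditions~\cite{qin23}. Extended delayed feedback with a periodic gain stabilizes a generic periodic orbit~\cite{sie15}, again locally, using a measurement of the full state. Here each controller sees only its own oscillator, and the conclusions are global in the phases.

Our starting point is that on--off switching turns the phase model into a control system without drift, since both signs are available. The problem is then to find which diffeomorphisms it generates. Known results of this kind allow multiplication of the control fields by arbitrary functions~\cite{agr09}, assume that they generate a dense Lie algebra, or construct special fields that do~\cite{agr20,jia26}. Steering finitely many points is in general not enough~\cite{che23}. In our problem the fields are dictated by the network, and they have common zeros.

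Section~\ref{sec:prob} states the model and the results. In Sec.~\ref{sec:fields} we find the vector fields generated by switching. Section~\ref{sec:stab} uses them to stabilize a chosen locked state, and Sec.~\ref{sec:dde} returns to the delay equations. Limitations are discussed in Sec.~\ref{sec:conc}.

\section{\label{sec:prob}Problem formulation}

\subsection{Network of oscillators with switched controllers}

We consider $N$ oscillators with scalar inputs $w_i$ and scalar outputs $s_i$,
\begin{equation}
\dot{\mathbf x}_i=\mathbf f_i(\mathbf x_i,w_i,\varepsilon)+\varepsilon\sum_{j\ne i}a_{ij}\mathbf G_{ij}(\mathbf x_j,\mathbf x_i),\qquad s_i=g_i(\mathbf x_i).
\label{eq:net}
\end{equation}
All functions are smooth and $a_{ij}\in\{0,1\}$. When the $i$th controller is off, $w_i$ is set to zero. When it is on, $w_i$ obeys the equation of Ref.~\cite{nr},
\begin{equation}
\dot w_i=(\lambda_{\mathrm l,i}+\lambda_{\mathrm n,i}s_i)w_i+\kappa_i[s_i(t-2\pi)-s_i(t)].
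\label{eq:contr}
\end{equation}
The unit of time is chosen so that the common delay is $2\pi$. For $\varepsilon=0$ and $w_i=0$, unit $i$ has a linearly stable cycle $\bm\xi_i$ of period $2\pi$. Its phase response curve $\mathbf v_i$ is normalized by $\mathbf v_i\cdot\dot{\bm\xi}_i=1$.

The coefficient $\lambda_{\mathrm l,i}+\lambda_{\mathrm n,i}s_i$ is taken to have positive mean along the cycle. Let $\zeta_i$ be the periodic solution of $\dot\zeta_i=(\lambda_{\mathrm l,i}+\lambda_{\mathrm n,i}s_i)\zeta_i+\dot s_i$ there, and put $C_i=\int_0^{2\pi}(\mathbf v_i\cdot\partial_w\mathbf f_i)\,\zeta_i\,dt$. The regime found in Ref.~\cite{nr} is the following.

\textbf{(C)} For $\varepsilon=0$ and the controller on, the cycle $(\bm\xi_i,0)$ has an algebraically simple multiplier $1$, its other multipliers lie inside the unit circle, and $\alpha_i^-=(1+\kappa_iC_i)^{-1}<0$.

\subsection{Phase model and switching schedules}

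In the slow time $\varepsilon t$, the phase model is
\begin{equation}
\dot\psi_i=\alpha_iF_i(\psi),\qquad F_i(\psi)=\omega_i-\Omega+\sum_{j\ne i}a_{ij}H_{ij}(\psi_j-\psi_i),
\label{eq:phase}
\end{equation}
where $\alpha_i=1$ when the controller is off and $\alpha_i=\alpha_i^-$ when it is on. Here $H_{ij}(\chi)$ is the mean of $\mathbf v_i(t)\cdot\mathbf G_{ij}(\bm\xi_j(t+\chi),\bm\xi_i(t))$. The detuning $\omega_i-\Omega$ is the mean of $\mathbf v_i\cdot\partial_\varepsilon\mathbf f_i$. The $\omega_i$ represent the natural frequencies, and $\Omega$ is selected by the physical value of the delay. The reduction is justified in Sec.~\ref{sec:dde}. Until then the $\alpha_i^-$ are arbitrary negative numbers. We assume throughout:

\textbf{(A)} $N\ge3$, the directed graph $(a_{ij})$ is strongly connected, and $H_{ij}$ is real analytic and nonconstant on each link.

Phase differences live on the torus $M=\mathbb T^N/\mathbb T$ of dimension $n=N-1$. Its tangent space is $\V=\mathbb R^N/\mathbb R(1,\dots,1)$. Let $e_i\in\V$ be the image of the $i$th basis vector. The only linear relation among these vectors is $\sum e_i=0$. Equation~\eqref{eq:phase} becomes
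\[
\dot\psi=\sum_i\alpha_iX_i,\qquad X_i=F_ie_i .
\]
A \emph{schedule} is a finite sequence of on--off patterns with prescribed durations. Its \emph{map} is the resulting diffeomorphism of $M$.

There are two evident restrictions. Every schedule map fixes each point of
\[
Z=\{\psi\in M:F(\psi)=0\},
\]
the set of locked states with frequency $\Omega$. It also commutes with the group $\Gamma$ of those maps $\psi\mapsto\pm\psi+c$ for which $F(\pm\psi+c)=\pm F(\psi)$.

Write $J_{ij}=\partial F_i/\partial\psi_j$. We call $p\in Z$ \emph{regular} if $J(p)$ has rank $n$, $J_{ij}(p)\neq0$ on every link, and $J_{ii}(p)\ne0$ for at least one $i$. Regular states are isolated in $Z$.

\subsection{Main results}

The first theorem says that the evident restrictions are the only ones. The flow of a field $V$ is denoted by $e^{tV}$.

\begin{theorem}\label{th:univ}
Assume (A) and $Z\ne\emptyset$. Suppose that all points of $Z$ are regular, or that $N\ge4$, $\dim Z\le n-2$, and at least one point of $Z$ is regular. Let $V$ be a smooth vector field on $M$. All maps $e^{tV}$ are uniform limits of schedule maps if and only if $V$ vanishes on $Z$ and is $\Gamma$-invariant. If such a field vanishes in a neighborhood of $Z$, the approximation holds in the $C^\infty$ topology.
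\end{theorem}

When $\Gamma$ is trivial, $V$ is arbitrary on any compact set disjoint from $Z$. It may be, for example, the phase model of a different network with nonpairwise interactions. The second alternative in the hypothesis covers $N\geq4$ identical Kuramoto oscillators on the complete graph, where $Z$ is infinite.

We call $p$ \emph{exponentially stable} under a periodically repeated schedule if the derivative of the schedule map at $p$ has spectral radius less than one.

\begin{theorem}\label{th:stab}
Assume (A), let all points of $Z$ be regular, and let $\Gamma$ be trivial. For $p\in Z$, the following are equivalent.

(i) Some periodically repeated schedule makes $p$ exponentially stable, with an open basin of full measure in $M$.

(ii) $J(z)\ne J(p)$ for every other $z\in Z$.
\end{theorem}

\begin{corollary}\label{cor}
Assume (A), and let the $H_{ij}$ have minimal period $2\pi$. For almost every $\omega\in\mathbb R^N$ and every $\Omega$ with $Z\neq\emptyset$, all points of $Z$ are regular, $\Gamma$ is trivial, and (ii) holds at every $p\in Z$. Hence Theorem~\ref{th:univ} applies and every locked state has property (i).
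\end{corollary}

Negative factors are essential here. For symmetric links with a common odd coupling function, $F$ is locally minus the gradient of a potential. This potential cannot increase while all $\alpha_i$ are positive, so no positive modulation stabilizes a saddle.

\begin{theorem}\label{th:dde}
Assume (C), and let the phase model and $p$ satisfy the hypotheses of Theorem~\ref{th:stab} and condition (ii). Let $\mathbf x^\varepsilon(t)$ be a smooth family of periodic solutions of the uncontrolled network, with $\mathbf x_i^0(t)=\bm\xi_i(t+p_i)$, and let the delay equal their period. Take a schedule from (i) and repeat it periodically, replacing each duration $t_k$ by $2\pi\lfloor t_k/(2\pi\varepsilon)\rfloor$.

Let $K$ be a compact subset of the basin in (i), and let $\varepsilon>0$ be small enough. Consider a solution of Eqs.~\eqref{eq:net} and \eqref{eq:contr} whose initial data lie within $\varepsilon$ of the history $\mathbf x_i=\bm\xi_i(\cdot+\psi_i)$, $w_i=0$, with phase differences in $K$. This solution converges exponentially to a time shift of $\mathbf x^\varepsilon$, and all $w_i$ tend to zero exponentially.
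\end{theorem}

For almost every $\omega$, the family $\mathbf x^\varepsilon$ exists at every locked state (Sec.~\ref{sec:dde}).

\section{\label{sec:fields}Vector fields generated by sign switching}

This section proves Theorem~\ref{th:univ}. We introduce a Lie algebra $\g$ of attainable fields and study its Taylor expansions up to second order, in the spirit of Ref.~\cite{sin65}. We then show that $\g$ can be multiplied by nonconstant functions, and finally determine these functions. The idea of finding such a module and spreading it by transitivity is familiar from complex geometry~\cite{kal08}.

\subsection{Attainable fields and transitivity}

Let $\mathcal G$ be the $C^\infty$ closure, in the diffeomorphism group, of the group generated by the flows of the $X_i$. The convex hull of the available vectors $(\alpha_1,\dots,\alpha_N)$ is a neighborhood of the origin. The product formula $e^{Y+Y'}=\lim(e^{Y/k}e^{Y'/k})^k$ therefore shows that the schedule maps form a dense subset of $\mathcal G$. Put
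\[
\g=\{Y:\ e^{tY}\in\mathcal G\text{ for all }t\in\mathbb R\}.
\]
This is a closed linear space, by the same formula and the continuity of flows. It is invariant under $\mathcal G$, and hence is a Lie algebra. Uniform limits of schedule maps fix $Z$ and commute with $\Gamma$, which gives the ``only if'' part of the theorem. In particular, all fields in $\g$ vanish on $Z$ and are $\Gamma$-invariant.

Since $\dim Z\le n-2$ under either hypothesis, $U=M\setminus Z$ is dense and connected.

\begin{lemma}\label{lem:trans}
The group generated by the flows of the $X_i$ is transitive on $U$, and $\g$ spans the tangent space at every point of $U$.
\end{lemma}

\emph{Proof.} At a point of $U$, the set $I=\{i:F_i\ne0\}$ is nonempty. If it does not contain all indices, there is a link from some $i\in I$ to some $j\notin I$. The function $H_{ji}$ is not constant on any interval. A suitable short motion along $X_i$ thus makes $F_j$ nonzero and enlarges $I$. Hence every orbit in $U$ contains a point where the $X_i$ span $\V$. Every orbit is then open, and $U$ is a single orbit. The last claim follows by invariance. $\square$

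Fix a regular $p\in Z$ and an index, say $1$, with $\mu=J_{11}(p)\ne0$. Call a circle $\{\psi+se_1\}$ \emph{good} if it avoids $Z$ and the restriction of $F_1$ to it has a simple zero. By the implicit function theorem, every circle passing close to $p$ has such a zero. The circles meeting $Z$ fill a null set. Good circles therefore pass through almost all points near $p$.

\subsection{Linear parts at a locked state}

\begin{lemma}\label{lem:rank}
An irreducible Lie subalgebra $\mathfrak l\subset\mathfrak{gl}(\V)$ that contains a rank-one operator with nonzero trace equals $\mathfrak{gl}(\V)$.
\end{lemma}

\emph{Proof.} Scale the operator to $Q=e\otimes\ell$ with $\ell(e)=1$. The algebra splits into eigenspaces of $\ad Q$. These consist of operators $u\otimes\ell$ with $\ell(u)=0$, operators $e\otimes\varphi$ with $\varphi(e)=0$, and operators commuting with $Q$. Let $W=\{u\in\ker\ell:u\otimes\ell\in\mathfrak l\}$. If $B\in\mathfrak l$ commutes with $Q$, then $Be=\beta e$ for some $\beta$, and $[B,u\otimes\ell]=(Bu-\beta u)\otimes\ell$. So $BW\subset W$, and $\mathbb Re+W$ is invariant under all three eigenspaces. Therefore $W=\ker\ell$. By duality, $\mathfrak l$ also contains all $e\otimes\varphi$. The brackets $[u\otimes\ell,e\otimes\varphi]=u\otimes\varphi-\varphi(u)Q$ give the remaining operators. $\square$

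The linear part of $X_i$ at $p$ is $A_i=e_i\otimes dF_i(p)$, with trace $J_{ii}(p)$. The covectors $dF_i(p)$ span $\V^*$, so a nonzero subspace invariant under all $A_i$ contains some $e_i$. Since $A_je_i=J_{ji}(p)e_j$, strong connectivity makes it all of $\V$. Lemma~\ref{lem:rank} gives
\begin{equation}
\{DY(p):Y\in\g\}=\mathfrak{gl}(\V).
\label{eq:glp}
\end{equation}

Choose $E\in\g$ with $DE(p)=\Id$. By Sternberg's theorem~\cite{ste57}, a smooth field whose linear part at a zero is $\Id$ is smoothly linearizable there. So there are coordinates $y$ on a ball $B$ centered at $p$, tangent to the identity, in which $E(y)=y$.

If $Y\in\g$ and $DY(p)=A$, the pullback of $Y$ by $e^{-tE}$ belongs to $\g$. On $B$ it equals $e^tY(e^{-t}y)$, which tends to $Ay$ with all derivatives as $t\to\infty$. A linear image of $\g$ in a finite-dimensional space is closed. Thus for every $y_0\in B\setminus\{0\}$ and every $A$ there is $Y\in\g$ with
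\begin{equation}
Y(y_0)=Ay_0,\qquad DY(y_0)=DY(p)=A.
\label{eq:match}
\end{equation}

\subsection{Linear parts away from locked states}

\begin{lemma}\label{lem:iso}
For $x\in U$, the algebra $\mathfrak l(x)=\{DY(x):Y\in\g,\ Y(x)=0\}$ is $\mathfrak{gl}(\V)$.
\end{lemma}

\emph{Proof.} These algebras are conjugate by Lemma~\ref{lem:trans}. By Eq.~\eqref{eq:match}, $\mathfrak l(y_0)$ contains all $A$ with $Ay_0=0$. These operators include a rank-one projection, and $\mathbb Ry_0$ is their only nontrivial invariant subspace. Suppose the claim fails. By Lemma~\ref{lem:rank}, each $\mathfrak l(x)$ then has exactly one invariant line. These lines form a $\mathcal G$-invariant line field on $U$. It is radial on $B\setminus\{0\}$, and hence smooth everywhere on $U$.

If $n=2$, all points of $Z$ are regular, and the line field is radial near each of them. The sum of its indices is positive, which contradicts the Poincar\'e--Hopf theorem on a torus.

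Let $n\ge3$. The flow of $Y\in\g$ permutes the rays of $B$, so the class of $Y(ry)/r$ modulo $\mathbb Ry$ does not depend on $r\in(0,1]$. Letting $r\to0$ gives $Y(y)-DY(p)y\in\mathbb Ry$. Consider
\[
\mathfrak q(x)=\{DY(p):Y\in\g,\ Y(x)=0\}.
\]
We have just seen that $\mathfrak q(y_0)$ preserves $\mathbb Ry_0$. By Eq.~\eqref{eq:match}, it preserves no other line. For $\Phi\in\mathcal G$ we have $\mathfrak q(\Phi x)=D\Phi(p)\,\mathfrak q(x)\,D\Phi(p)^{-1}$. So every $\mathfrak q(x)$ with $x\in U$ has a unique invariant line $\pi(x)$, and
\[
\pi(\Phi x)=D\Phi(p)\,\pi(x),\qquad \pi(y_0)=\mathbb Ry_0 .
\]
It follows that $\pi$ is a submersion from $U$ onto the projective space of $\V$. It carries $X_1$ to the field induced by $A_1$.

Take $y_0$ on a good circle, with $A_1y_0\ne0$. As $\mu t\to+\infty$, the point $e^{tX_1}y_0$ converges along the circle to a zero $x\in U$ of $F_1$. Meanwhile the line $e^{tA_1}\mathbb Ry_0$ converges to $\mathbb Re_1$. Hence $\pi(x)=\mathbb Re_1$. At this line, the field induced by $A_1$ has linear part $-\mu\,\Id$, of rank $n-1\ge2$. But this linear part is a quotient of $DX_1(x)=e_1\otimes dF_1(x)$, which has rank at most one. $\square$

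\subsection{Quadratic parts}

The constant fields, the linear fields, and the fields $\ell(y)y$ with $\ell$ linear span the \emph{projective algebra} $\mathfrak s\cong\mathfrak{sl}_{n+1}(\mathbb R)$. By the $2$-jet of a field we mean its Taylor polynomial of degree two.

\begin{lemma}\label{lem:jets}
At each $x\in U$, in suitable coordinates, every element of $\mathfrak s$ is the $2$-jet of a field in $\g$.
\end{lemma}

\emph{Proof.} By Lemma~\ref{lem:iso} and Sternberg's theorem, some $E'\in\g$ equals $y$ in coordinates centered at $x$. The operator $\ad E'$ multiplies constant, linear, and quadratic terms by $-1$, $0$, and $1$. So the space of $2$-jets of $\g$ is the sum of its homogeneous parts. It contains all constant and linear fields. Its quadratic part is a $\mathfrak{gl}_n$-submodule of the quadratic fields. The latter are the sum of two nonisomorphic irreducible modules: the divergence-free fields and the fields $\ell(y)y$. It therefore suffices to exclude the case where all quadratic parts are divergence-free.

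In that case $d(\dv Y)(x)=0$ for all $Y\in\g$. Since $\dv[Y,Y']=Y\dv Y'-Y'\dv Y$, the functional $c(Y)=\dv Y(x)$ vanishes on brackets. It is thus invariant under the flows of the $X_i$. Any zero $x'\in U$ of $X_1$ can be moved to $x$ by these flows, so
\[
J_{11}(x')=\tr DX_1(x')=c(X_1).
\]
On a good circle, $F_1$ then has the same nonzero slope at all its zeros. This is impossible for a periodic function. $\square$

\subsection{Multiplication by functions}

Razmyslov~\cite{raz88} showed that functions can be recovered from vector fields by a multilinear expression in brackets. We need the following version, which is proved by his method in the Appendix.

\begin{lemma}\label{lem:raz}
There is a multilinear noncommutative polynomial $P$, whose variables form groups of $n^2+2n$, with the following properties. For any smooth fields $Y_1,Y_2,\dots$ on $M$, the operator $P(\ad Y_1,\ad Y_2,\dots)$ is pointwise multiplication by a smooth matrix field $S$. If all $Y_k$ vanish at $x$, then $S(x)=0$. If the $2$-jets at $x$ of each group form a basis of $\mathfrak s$, then $S(x)$ is a nonzero multiple of $\Id$.
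\end{lemma}

Let $\mathcal A=\{f\in C^\infty(M):f\g\subset\g\}$. This is a closed algebra containing the constants. By polynomial approximation, it contains every smooth function of finitely many of its elements. It is invariant under $\mathcal G$, and hence under differentiation along $\g$. Its elements are $\Gamma$-invariant, because the fields in $\g$ are, and these span the tangent spaces on a dense set.

\begin{lemma}\label{lem:fun}
For each $x\in U$, some $f\in\mathcal A$ vanishes on $Z$ but not at $x$. The differentials of the elements of $\mathcal A$ span the cotangent space at $x$.
\end{lemma}

\emph{Proof.} Let $\mathcal E$ be the associative algebra of smooth matrix fields that vanish on $Z$ and map $\g$ into itself. It is invariant under $\mathcal G$ and under Lie derivatives along $\g$. By Lemmas~\ref{lem:jets} and \ref{lem:raz}, its set of values $\mathcal E(x)$ contains $\Id$. By Lemma~\ref{lem:iso}, $\mathcal E(x)$ is invariant under commutation with all matrices. So it is $\mathbb R\,\Id$ or the full matrix algebra, and the same alternative holds throughout $U$.

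In the first case all elements of $\mathcal E$ are scalar, and we have the required $f$. In the second case we use a central polynomial~\cite{for72}: a noncommutative polynomial without constant term whose values on real $n\times n$ matrices are all scalar and not all zero. Applied to suitable elements of $\mathcal E$, it gives $f$.

Since $Z\neq\emptyset$, this $f$ is nonconstant, so $df\ne0$ at some point of $U$. The span of the differentials of $\mathcal A$ at that point is invariant under the algebra of Lemma~\ref{lem:iso}. It is therefore the whole cotangent space. Transitivity extends this to $U$. $\square$

\subsection{Symmetries and completion of the proof}

Write $x\sim x'$ if all functions in $\mathcal A$ take equal values at $x$ and $x'$. This relation is $\mathcal G$-invariant.

\begin{lemma}\label{lem:sym}
If $x\in U$ and $x\sim x'$, then $x'\in\Gamma x$.
\end{lemma}

\emph{Proof.} By Lemma~\ref{lem:fun}, $x'\in U$, and a generic choice of $f=(f_1,\dots,f_n)$ from $\mathcal A$ gives coordinates near both points. Let $\phi$ be the local diffeomorphism with $\phi(x)=x'$ and $f\circ\phi=f$. Every $y$ near $x$ is reached from $x$ by short flows of fields in $\g$. The same flows take $x'$ to a nearby point equivalent to $y$, which must be $\phi(y)$. Thus $y\sim\phi(y)$. By the same reasoning, $\phi$ commutes with short flows of each $X_i$, that is,
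\[
F_i(\psi)\,D\phi(\psi)e_i=F_i(\phi(\psi))\,e_i .
\]
Each $F_i$ is nonzero on a dense set, so every $e_i$ is an eigenvector of $D\phi$. The relation $\sum e_i=0$ forces $D\phi=r(\psi)\Id$. Since $n\ge2$, equality of mixed derivatives makes $r$ constant. Hence $\phi(\psi)=r\psi+c$ in lifted coordinates. By analyticity, $F(r\psi+c)=rF(\psi)$ on all of $\V$. Taking the supremum of $|F|$ gives $r=\pm1$, so $\phi\in\Gamma$. $\square$

Now let $V$ be $\Gamma$-invariant with compact support in $U$. Near $x\in U$, choose coordinates $f$ from $\mathcal A$ and a frame $Y_1,\dots,Y_n$ from $\g$. On a small open neighborhood $O$ of $x$ we have $V=\sum b_k(f)Y_k$, with $b_k\in C^\infty(\mathbb R^n)$. By invariance, the same formula holds on $\Gamma O$.

By Lemma~\ref{lem:sym} and compactness, finitely many functions in $\mathcal A$ separate $x$ from $M\setminus\Gamma O$. So there is $\chi\in\mathcal A$ supported in $\Gamma O$, with $\chi\ge0$ and $\chi(x)>0$. Then $\chi V=\sum\chi b_k(f)Y_k\in\g$. A finite sum $\sigma$ of such functions $\chi$ is positive on the support of $V$. There $1/\sigma$ agrees with a smooth function of $\sigma$, which belongs to $\mathcal A$. Hence $V\in\g$, and this is the $C^\infty$ statement.

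Finally, let $V$ be $\Gamma$-invariant and vanish on $Z$. Take a smooth $\rho$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. The fields $\rho(k|F|^2)V$ belong to $\g$ and converge uniformly to $V$ as $k\to\infty$. Their flows converge uniformly by Gronwall's inequality. Theorem~\ref{th:univ} is proved.

\section{\label{sec:stab}Almost global stabilization of a chosen locked state}

If $J(z)=J(p)$, every schedule map has the same derivative at $z$ as at $p$. When $p$ is exponentially stable, $z$ then has an open basin of its own. Thus (i) implies (ii) in Theorem~\ref{th:stab}.

For the converse, we must make $p$ a sink and all other locked states unstable. Theorem~\ref{th:univ} does not control linear parts on $Z$, and in general they cannot be chosen independently. We treat them first.

\subsection{Simultaneous choice of the linear parts}

\begin{lemma}\label{lem:lin}
Under (ii), there is $Y\in\g$ for which $p$ is a hyperbolic sink and every other point of $Z$ is hyperbolic with an unstable direction.
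\end{lemma}

\emph{Proof.} Put $\mu_i=J_{ii}(p)$, $\Lambda=\sum\mu_i^2>0$, and $Y_0=-\sum\mu_iX_i$. Then $\tr DY_0(p)=-\Lambda$.

Let $\rho_z(Y)$ be the traceless part of $DY(z)$. By Eq.~\eqref{eq:glp}, the kernel of $\rho_z$ is an ideal with simple quotient $\mathfrak{sl}_n(\mathbb R)$. Call two states \emph{linked} if their kernels coincide. Choose one representative in each class, including $p$. The representatives have distinct kernels, so $\g$ maps onto the direct sum of their quotients. So does $[\g,\g]$, since this sum is semisimple. Adding an element of $[\g,\g]$ to $Y_0$, we can therefore prescribe $\rho_z$ at all representatives without changing any trace.

For linked states, the maps $\rho_z$ differ by an automorphism of $\mathfrak{sl}_n(\mathbb R)$. It has the form $A\mapsto TAT^{-1}$ or, if $n\ge3$, possibly $A\mapsto-TA^\top T^{-1}$. We claim that
\begin{equation}
\tr DY_0(z)>-\Lambda\quad\text{if $z\ne p$ is linked to $p$.}
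\label{eq:trace}
\end{equation}
Automorphisms preserve $\tr A^2$, and $\tr\rho_z(X_i)^2=(1-1/n)J_{ii}(z)^2$. Hence $J_{ii}(z)=\pm\mu_i$. Inequality~\eqref{eq:trace} can therefore fail only if $J_{ii}(z)=\mu_i$ for all $i$.

Suppose this happens. For the first form of automorphism, $DX_i(z)=TA_iT^{-1}$. Both $DX_i(z)$ and $A_i$ have range $\mathbb Re_i$, so all $e_i$ are eigenvectors of $T$. Then $T$ is scalar and $J(z)=J(p)$, contrary to (ii). For the second form, $DX_i(z)+TA_i^\top T^{-1}=(2\mu_i/n)\Id$. The left side has rank at most $2<n$, which is impossible when $\mu_i\ne0$. This proves the claim.

At each representative, prescribe the traceless part $\mathrm{diag}(\sigma,0,\dots,0,-\sigma)$. Its spectrum is preserved by all automorphisms. At $p$, take $\sigma$ slightly below $\Lambda/n$. Then $p$ is a sink, while Eq.~\eqref{eq:trace} gives a positive eigenvalue at the states linked to it. At the other representatives, take $\sigma$ large. By Eq.~\eqref{eq:glp}, a small perturbation within $\g$ makes all the finitely many linear parts hyperbolic. $\square$

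\subsection{A field with a single sink}

At each $z\in Z$, choose a nondegenerate quadratic form $q_z$ whose derivative along the linear field $DY(z)$ is negative definite. Its Morse index is the number of unstable directions, and is zero only at $p$.

There is a Morse function $h$ on $M$ whose only local minimum is $p$, and which equals $q_z$ plus a constant near each $z$. To construct it, start from $\sum_k(1-\cos\vartheta_k)$ in angle coordinates. Insert canceling pairs of critical points of indices $k$ and $k+1$, with $1\le k\le n-1$, until there are enough of each positive index~\cite{mil65}. Then move the required critical points, with their Morse charts, to $Z$ by a diffeomorphism.

Let $\chi$ be a cutoff equal to $1$ near $Z$, with sufficiently small support, and put
\[
V=\chi Y-(1-\chi)\,\mathrm{grad}\,h .
\]
The field $V-Y$ vanishes near $Z$, so $V\in\g$ by Theorem~\ref{th:univ}. The function $h$ strictly decreases along $V$ except at its critical points. These are hyperbolic zeros of $V$, and $p$ is the only sink.

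The nonwandering set of $e^V$ thus consists of finitely many hyperbolic fixed points, with no cycles. By Smale's $\Omega$-stability theorem~\cite{sma70}, the nonwandering set of a $C^1$-close diffeomorphism consists of their continuations. Choose a schedule map $\Phi$ this close to $e^V$. Every orbit of $\Phi$ converges to a hyperbolic fixed point. The only sink is the continuation of $p$, which is $p$ itself. The other stable manifolds have positive codimension and hence measure zero. Theorem~\ref{th:stab} is proved.

\subsection{Typical natural frequencies}

We now prove Corollary~\ref{cor}. Put $H_i(\psi)=\sum_ja_{ij}H_{ij}(\psi_j-\psi_i)$. The locked states for a given $\omega$, together with their frequencies, are the preimages of $\omega$ under the proper analytic map
\[
\Theta:M\times\mathbb R\to\mathbb R^N,\qquad \Theta_i(\psi,\Omega)=\Omega-H_i(\psi).
\]
By Sard's theorem, almost every $\omega$ is a regular value. It then has finitely many locked states, and $J$ has rank $n$ at each. The set where $J_{11}$, or $J_{ij}$ on some link, vanishes is null. So is its image under $\Theta$. This gives regularity.

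A translation in $\Gamma$ satisfies $H_i(\psi+c)=H_i(\psi)$. For fixed $i$, the differences $\psi_j-\psi_i$ are independent variables. Hence $H_{ij}(\cdot+c_j-c_i)-H_{ij}$ is constant on each link, and is zero because its mean is zero. Minimality of the period and connectivity give $c=0$ in $M$. A reflection in $\Gamma$ forces all $F_i$ to have mean zero, which confines $\omega$ to a line. So $\Gamma$ is trivial for almost every $\omega$.

Near a regular value, $\Theta$ has finitely many analytic inverse branches $(p^a(\omega),\Omega^a(\omega))$. Suppose that $\Omega^a=\Omega^b$ and $J(p^a)=J(p^b)$ on a set of positive measure. Then these identities hold throughout a connected neighborhood. Since $D\Theta$ is determined by $J$, the branches have equal derivatives, so $p^b=p^a+c$. It follows that $H_i(\psi+c)=H_i(\psi)$ on an open set, and hence everywhere. As above, $c=0$, so $a=b$. Countably many such neighborhoods cover the regular values. This gives (ii) for almost every $\omega$.

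\section{\label{sec:dde}Non-invasive stabilization in the delay equations}

\subsection{The map over one delay interval}

The state $u$ of Eqs.~\eqref{eq:net} and \eqref{eq:contr} consists of the continuous history of $\mathbf x$ on $[-2\pi,0]$ and the current values $w_i$. Let $\mathcal B$ be the Banach space of states. For a fixed on--off pattern, let $\Psi_\varepsilon$ set $w_i=0$ for the units that are off and then advance time by $2\pi$. The states $\gamma(\psi)=(\bm\xi_i(\cdot+\psi_i),0)_i$, with $\psi\in\mathbb T^N$, form a torus of fixed points of $\Psi_0$. Near it, $\Psi_\varepsilon(u)$ is smooth in $(u,\varepsilon)$.

By (C), $D\Psi_0(\gamma(\psi))$ has spectral radius less than one on an invariant complement to the tangent space of the torus. The spectral projection $\Pi(\psi)$ onto this complement is smooth in $\psi$. We use coordinates $u=\gamma(\psi)+\eta$, with $\eta$ in the complement. Maps are extended to arbitrary small $\eta\in\mathcal B$ by first applying $\Pi(\psi)$. Taylor's formula gives
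\begin{equation}
\psi'=\psi+\varepsilon b(\psi)+O(\varepsilon^2+|\eta|^2),\qquad
\eta'=L(\psi)\eta+O(\varepsilon+|\eta|^2),
\label{eq:step}
\end{equation}
with smooth remainders. The powers of $L(\psi)$ decay geometrically, uniformly in $\psi$.

To find $b$, differentiate the equations in $\varepsilon$. Unit $i$ is then forced by the periodic function $\mathbf d_i=\partial_\varepsilon\mathbf f_i+\sum_ja_{ij}\mathbf G_{ij}$, evaluated on the shifted cycles. Since $\Id-L$ is invertible, the variational equations have a solution in which $\delta w_i$ and $\delta\mathbf x_i-(b_it/2\pi)\dot{\bm\xi}_i$ are periodic. Its delayed difference is $-b_i\dot s_i$, so $\delta w_i=-\kappa_ib_i\zeta_i$ when the controller is on. Multiplying the equation for $\delta\mathbf x_i$ by $\mathbf v_i$ and integrating gives
\[
b_i(1+\kappa_iC_i)=\int_0^{2\pi}\mathbf v_i\cdot\mathbf d_i\,dt=2\pi F_i(\psi).
\]
When the controller is off, the term $\kappa_iC_i$ is absent. Thus $b_i=2\pi\alpha_iF_i$, in agreement with Refs.~\cite{np12,nr}.

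Equation~\eqref{eq:step} also gives the classical continuation of locked states. Turn all controllers off and regard $\Omega$ as a parameter. Solve $\eta'=\eta$ for $\eta=O(\varepsilon)$. The condition $\psi'=\psi$ then becomes $\Theta(\psi,\Omega)=\omega+O(\varepsilon)$. At a regular value of $\Theta$, the implicit function theorem with $\psi_1$ fixed supplies the family $\mathbf x^\varepsilon$.

\subsection{The map over one period of the schedule}

In a tube $|\eta|\le R\varepsilon$, differentiation of Eq.~\eqref{eq:step} gives
\begin{align*}
\delta\psi'&=(\Id+\varepsilon Db)\,\delta\psi+O(\varepsilon^2|\delta\psi|+\varepsilon|\delta\eta|),\\
\delta\eta'&=L\,\delta\eta+O(\varepsilon|\delta\psi|+\varepsilon|\delta\eta|).
\end{align*}
Since $\psi$ moves by $O(\varepsilon)$ per step, products of successive operators $L$ also decay geometrically. So there are $q<1$ and $C_0$, independent of $R$, such that for small $\varepsilon$
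\[
|\eta_k|\le C_0(q^kR+1)\varepsilon,\qquad
|\delta\eta_k|\le C_0q^k|\delta\eta_0|+O(\varepsilon)\max_{j<k}|\delta\psi_j| .
\]
Over $O(1/\varepsilon)$ steps, $\psi_k$ and $\delta\psi_k$ are therefore Euler approximations to Eq.~\eqref{eq:phase} and its variational equation. By the discrete Gronwall inequality, the errors are $O(\varepsilon)$ and $O(\varepsilon)(|\delta\psi_0|+|\delta\eta_0|)$, respectively.

A change of pattern changes the coordinates by a smooth map that is the identity on $\eta=0$. At the end of each interval of the schedule, $\eta=O(\varepsilon)$, and $\delta\eta$ is $O(\varepsilon)$ times the initial variation. Each switch thus adds errors of the same order.

Let $\mathcal P_\varepsilon$ be the map over the whole schedule. For large $R$ and small $\varepsilon$, we have shown that it sends the tube into itself. On the tube it is $O(\varepsilon)$-close in $C^1$ to $(\psi,\eta)\mapsto(\tilde\Phi(\psi),0)$. Here $\tilde\Phi$ is the schedule map of Eq.~\eqref{eq:phase} on $\mathbb T^N$, which induces $\Phi$ on $M$.

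\subsection{Convergence to the periodic solution}

The delayed differences vanish exactly on $\mathbf x^\varepsilon$. Its time shifts, with $w=0$, therefore form a circle of fixed points of $\mathcal P_\varepsilon$. Use the coordinates $(\psi_1,\bar\psi,\eta)$, where $\bar\psi\in M$ denotes the phase differences. By smoothness in $\varepsilon$, the circle is a graph over $\psi_1$ that is $O(\varepsilon)$-close in $C^1$ to $(\bar\psi,\eta)=(p,0)$. Take $R$ so large that the tube contains the circle and the allowed initial data.

Choose a norm on $\V$ and a ball $B_0$ about $p$ on which $\|D\Phi\|\le r<1$. Some iterate of $\Phi$ maps $K$ into the interior of $B_0$. For small $\varepsilon$, the solutions in Theorem~\ref{th:dde} thus enter the part of the tube over $B_0$, which $\mathcal P_\varepsilon$ maps into itself.

For $u$ in this part, let $c$ be the point of the circle with the same $\psi_1$, and put $d(u)=|\bar\psi-\bar\psi_c|+|\eta-\eta_c|$. Apply the mean value inequality to $\mathcal P_\varepsilon u-c=\mathcal P_\varepsilon u-\mathcal P_\varepsilon c$. Its $\bar\psi$ and $\eta$ components together are at most $(r+O(\varepsilon))d(u)$, and its $\psi_1$ component is $O(d(u))$. The circle has slope $O(\varepsilon)$, so
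\[
d(\mathcal P_\varepsilon u)\le(r+O(\varepsilon))\,d(u).
\]
Hence $d$ and the increments of $\psi_1$ decay geometrically, and the iterates converge to a point of the circle. Lipschitz dependence on initial data gives exponential convergence at intermediate times, including $w_i\to0$. Theorem~\ref{th:dde} is proved.

\section{\label{sec:conc}Conclusions and discussions}

For a pair of oscillators, reversing the coupling reverses time in the equation for the phase difference. From three oscillators on, reversals at different units combine to give much more. Under the hypotheses of Theorem~\ref{th:univ}, they approximate every flow that respects the locked states and the symmetries. For typical frequencies, any locked state can be made almost globally attracting in the phase model. For weak coupling and under condition (C), the corresponding solution of the delay equations is stabilized by a force that vanishes exactly.

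The results have limitations. Every unit carries a controller, and the switches share a clock. Running a schedule requires no exchange of measurements, but choosing it requires the phase model. The approximation concerns the map at the end of a schedule and does not constrain the motion in between. We give no bound on the duration or the number of switches, and the admissible $\varepsilon$ depends on the schedule and on $K$. The restriction $N\ge3$ in Theorem~\ref{th:univ} is necessary: for a locked pair of symmetrically coupled Kuramoto oscillators, $X_1=X_2$. It remains open how short the schedules can be, and how few units need to be controlled.

\appendix
\section{Brackets that act by multiplication}

We prove Lemma~\ref{lem:raz}. The use of alternating polynomials and the insertion of the Killing form follow Razmyslov~\cite{raz88,raz94}. Put $m=n^2+2n$.

\emph{Construction of $P$.} Let $\mathfrak k=\mathfrak{su}(n+1)$, with Killing form $\mathcal K$, and choose a basis $b_1,\dots,b_m$ with $\mathcal K(b_a,b_c)=-\delta_{ac}$. The matrices $\ad b_a$ are real, skew-symmetric, and linearly independent. By Burnside's theorem they generate the full matrix algebra. Polynomials are evaluated by substituting such adjoint matrices for the variables. Each alternating group of $m$ variables receives $\ad b_1,\dots,\ad b_m$.

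The polynomial $\sum_\sigma\mathrm{sgn}(\sigma)\,y_0x_{\sigma(1)}y_1\cdots x_{\sigma(m)}y_m$ has a nonzero value for suitable matrices $y_k$. Indeed, with rank-one $y_k$ its value is a nonzero matrix times $\det[\varphi_k((\ad b_a)u_k)]$. The covectors $\varphi_k$ and vectors $u_k$ are arbitrary, and linear independence lets us make the determinant nonzero. By multilinearity, we may take each $y_k$ to be a product of adjoint matrices. Giving each factor a new variable, we obtain a multilinear polynomial $f(x;z)$. It alternates in the group $x$ and has a nonzero value when the $z$ receive suitable basis elements.

Let $f^*$ be $f$ with all words reversed. Its value is $\pm$ the transpose of the value of $f$, with a fixed sign. We start from $f(x;z)f^*(x';z')$ and absorb the pairs $(z_k,z_k')$ into alternating groups, one pair at a time.

For a multilinear polynomial $g$ alternating in $x$, and new variables $u$ and $v$, put
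\[
D_{u,v}g=\sum_{k=1}^m g(x_1,\dots,[u,[v,x_k]],\dots,x_m;\dots).
\]
This still alternates in $x$. Since $m=\dim\mathfrak k$, its value is $\tr(\ad u\,\ad v)=\mathcal K(u,v)$ times the value of $g$. Rename the pair to be absorbed $(u_1,v_1)$. Apply $D_{u_2,v_2}\cdots D_{u_m,v_m}$, and then alternate separately over the $u$ and over the $v$. The result has two more alternating groups. Its value is
\[
(-1)^{m-1}(m-1)!\sum_a g\big|_{u_1=v_1=b_a}.
\]

After all pairs are absorbed, we have a multilinear polynomial $P$ all of whose variables lie in alternating groups of size $m$. Its value is a nonzero multiple of $\sum_zf(b;z)f(b;z)^\top$, with $z$ running over tuples of basis elements. This sum is nonzero.

Changing the basis in one group multiplies the value by the determinant of the change. The value therefore commutes with the adjoint group, and is scalar by Schur's lemma. After complexification, the same rule shows that $P$ is a nonzero scalar on $\mathfrak{sl}_{n+1}(\mathbb R)\cong\mathfrak s$ whenever each group receives a basis.

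\emph{Action on vector fields.} In coordinates centered at $x$, the value of $P(\ad Y_1,\dots)V$ at $x$ depends on finitely many Taylor coefficients. We may therefore take all fields to be monomial. Give a monomial field of degree $d$ the weight $d-1$. Brackets add weights, so a nonzero value at $x$ requires total weight $-1$.

By alternation, the monomials in each group must be distinct. Only $n$ monomials have weight $-1$, and only $n^2$ have weight $0$. A group of $n^2+2n$ distinct monomials thus has weight at least $-n+n=0$. Equality requires that it contain all constant monomials and none of degree above two. The weight of $V$ is at least $-1$. So a nonzero value requires that $V$ be constant and that every group have weight zero.

It follows that $P(\ad Y_1,\dots)V$ equals $S(x)V(x)$ at $x$. The matrix $S(x)$ is a polynomial in the $2$-jets of the $Y_k$, and vanishes if all $Y_k(x)=0$. If the $2$-jets of each group form a basis of $\mathfrak s$, replace the fields by these jets. Since $\mathfrak s$ contains the constant fields, the first part shows that $S(x)$ is a nonzero multiple of $\Id$. $\square$

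\begin{thebibliography}{99}
\bibitem{pyr92} K. Pyragas, Phys. Lett. A \textbf{170}, 421 (1992).
\bibitem{np12} V. Novi\v{c}enko and K. Pyragas, Physica D \textbf{241}, 1090 (2012).
\bibitem{nov15} V. Novi\v{c}enko, Phys. Rev. E \textbf{92}, 022919 (2015).
\bibitem{hoo12} E. W. Hooton and A. Amann, Phys. Rev. Lett. \textbf{109}, 154101 (2012).
\bibitem{nr} V. Novi\v{c}enko and I. Ratas, ``Unstable delayed feedback control to change sign of coupling strength for weakly coupled limit cycle oscillators,'' arXiv:2010.07876.
\bibitem{pyr01} K. Pyragas, Phys. Rev. Lett. \textbf{86}, 2265 (2001).
\bibitem{ska15} P. S. Skardal and A. Arenas, ``Control of coupled oscillator networks with application to microgrid technologies,'' arXiv:1501.00612.
\bibitem{kiss07} I. Z. Kiss, C. G. Rusin, H. Kori, and J. L. Hudson, Science \textbf{316}, 1886 (2007).
\bibitem{men21} T. Menara, G. Baggio, D. S. Bassett, and F. Pasqualetti, ``Functional control of oscillator networks,'' arXiv:2102.08566.
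\bibitem{zha25} Y. Zhang and S. P. Cornelius, ``Tempological control of network dynamics,'' arXiv:2510.10926.
\bibitem{guo26} T. Guo and F. Pasqualetti, ``Programmable sequential memory in coupled oscillator networks,'' arXiv:2607.18439.
\bibitem{qin23} Y. Qin, A. M. Nobili, D. S. Bassett, and F. Pasqualetti, ``Vibrational stabilization of cluster synchronization in oscillator networks,'' arXiv:2308.07302.
\bibitem{sie15} J. Sieber, ``Generic stabilizability for time-delayed feedback control,'' arXiv:1508.05671.
\bibitem{agr09} A. A. Agrachev and M. Caponigro, Ann. Inst. H. Poincar\'e C \textbf{26}, 2503 (2009).
\bibitem{agr20} A. Agrachev and A. Sarychev, ``Control on the manifolds of mappings with a view to the deep learning,'' arXiv:2008.12702.
\bibitem{jia26} Y. Jiang and X. Chen, ``Algebraic vector fields on compact homogeneous spaces are 2-generated,'' arXiv:2611.22265.
\bibitem{che23} J. Cheng, Q. Li, T. Lin, and Z. Shen, ``Interpolation, approximation and controllability of deep neural networks,'' arXiv:2309.06015.
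\bibitem{sin65} I. M. Singer and S. Sternberg, J. Analyse Math. \textbf{15}, 1 (1965).
\bibitem{kal08} S. Kaliman and F. Kutzschebauch, Invent. Math. \textbf{172}, 71 (2008).
\bibitem{ste57} S. Sternberg, Amer. J. Math. \textbf{79}, 809 (1957).
\bibitem{raz88} Yu. P. Razmyslov, ``Simple Lie algebras in varieties generated by Lie algebras of Cartan type,'' Math. USSR-Izv. \textbf{31}, 541 (1988).
\bibitem{for72} E. Formanek, J. Algebra \textbf{23}, 129 (1972).
\bibitem{mil65} J. Milnor, \emph{Lectures on the h-Cobordism Theorem} (Princeton University Press, 1965).
\bibitem{sma70} S. Smale, ``The $\Omega$-stability theorem,'' Proc. Sympos. Pure Math. \textbf{14}, 289 (1970).
\bibitem{raz94} Yu. P. Razmyslov, \emph{Identities of Algebras and Their Representations} (American Mathematical Society, 1994).
\end{thebibliography}

\end{document}
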